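# SHARP LIPSCHITZ GROWTH OF UNROLLED GRAPH-COUPLED LAYERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The LEGO layer applies $T$ primal-dual updates to a total variation (TV) objective with learned edge targets. Its limit is nonexpansive in the node anchor. We ask how much of this stability holds for the finite layer, through which training differentiates, and determine the growth of its worst-case Lipschitz constants on every graph. On forests they stay bounded. On any graph with a cycle, sensitivity to cycle targets is $\Theta(T)$. Sensitivity to the anchor is then bounded with one feature channel and $\Theta(\sqrt T)$ with two or more. The latter growth already occurs on a four-cycle with unit weights. Averaging the node iterates reduces the anchor constant to $1+O(1/T)$. It reduces the cycle constant to $O(1)$ with one channel and $\Theta(\sqrt T)$ with several. All statements hold for every admissible pair of step sizes.

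## 1 INTRODUCTION

LEGO (Anonymous, 2026) penalizes the deviation of each endpoint difference from a learned target and unrolls the Chambolle-Pock iteration (Chambolle and Pock, 2011). Its authors split the targets into integrable and cycle components. They prove that the exact map is firmly nonexpansive in its anchor and derive a recurrence for the derivatives of the finite map. The size of these derivatives is left undetermined.

Convergence of the outputs does not control their slopes. Standard results on unrolled derivatives use a strict contraction (Gilbert, 1992; Bolte et al., 2022), which fails here because dual circulations are invisible to the nodes. We study how large a perturbation these circulations can store and return to the output. Our contributions are as follows:

- We determine the order of anchor and cycle sensitivity at large depth, for every graph and feature width.
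- We show that a second channel makes anchor sensitivity diverge, although the limiting map is nonexpansive.
- We determine how much of this growth is removed by averaging the iterates.

## 2 METHODOLOGY

### 2.1 Finite Primal-Dual Computation

Let $G$ be a simple graph with incidence matrix $K\in\mathbb R^{m\times n}$. The layer receives an anchor $Z\in\mathbb R^{n\times d}$, weights $W\in\mathbb R_{>0}^m$, and targets $M\in\mathbb R^{m\times d}$. Unmarked norms are Euclidean or Frobenius, and $\|K\|$ is the operator norm. For $\alpha>0$, the exact map minimizes

$$\frac1{2\alpha}\|U-Z\|^2+\sum_e w_e\|(KU-M)_e\|. \tag{1}$$

Fix steps $\tau,\sigma>0$ with $\tau\sigma\|K\|^2<1$, and put $\chi=(1+\tau/\alpha)^{-1}$. From $U^{-1}=U^0=Z$ and $Y^0=0$, LEGO-TV computes

$$\begin{aligned}Y^t&=\Pi_W\big(Y^{t-1}+\sigma[K(2U^{t-1}-U^{t-2})-M]\big),\\ U^t&=\chi(U^{t-1}-\tau K^\top Y^t)+(1-\chi)Z.\end{aligned}\tag{2}$$

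The map $\Pi_W$ projects row $e$ onto the ball of radius $w_e$. We call an edge *clipped* when its row is changed. The layer returns $U^T$. We also consider the average $U^T_{\rm av}=T^{-1}\sum_{t=1}^TU^t$, which has the same limit.

### 2.2 Anchor and Cycle Sensitivity

Since the weights are learned, we take the worst case over all three inputs:

$$\begin{aligned}L_{\rm anc}(T)&=\sup_{Z,W,M}\ \sup_{B\ne0}\frac{\|U^T(Z+B,M)-U^T(Z,M)\|}{\|B\|},\\ L_{\rm cyc}(T)&=\sup_{Z,W,M}\ \sup_{N\ne0,\ K^\top N=0}\frac{\|U^T(Z,M+N)-U^T(Z,M)\|}{\|N\|}.\end{aligned}\tag{3}$$

The constants $L^{\rm av}_{\rm anc}$ and $L^{\rm av}_{\rm cyc}$ use $U^T_{\rm av}$. Integrable targets need no separate treatment. By the translation identity $U^T(Z,M+KB)=B+U^T(Z-B,M)$ (Anonymous, 2026, Appendix A.2), their Lipschitz constant in $B$ differs from $L_{\rm anc}$ by at most one.

## 3 SENSITIVITY OF THE FINITE LAYER

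### 3.1 Growth with Depth

**Theorem 1 (Classification).** *Fix $G,d,\alpha,\tau,\sigma$. As $T\to\infty$, the four constants have the following orders.*

| Constant | $G$ is a forest | $G$ has a cycle, $d=1$ | $G$ has a cycle, $d\ge2$ |
|---|---|---|---|
| $L_{\rm anc}$ | $O(1)$ | $O(1)$ | $\Theta(\sqrt T)$ |
| $L_{\rm cyc}$ | no cycle targets | $\Theta(T)$ | $\Theta(T)$ |
| $L^{\rm av}_{\rm anc}$ | $1+O(1/T)$ | $1+O(1/T)$ | $1+O(1/T)$ |
| $L^{\rm av}_{\rm cyc}$ | no cycle targets | $O(1)$ | $\Theta(\sqrt T)$ |

The divergence of anchor sensitivity does not require uneven weights or large inputs.

**Theorem 2 (Unit weights).** *Let $G$ be a cycle of length at least four with unit weights, and let $d\ge2$. For every large $T$, there is a cycle target $M$ of norm $O(1/T)$ such that $Z\mapsto U^T(Z,M)$ has Lipschitz constant $\Theta(\sqrt T)$ on a fixed bounded set.*

Appendices A.2–A.5 and Section 3.3 prove Theorem 1. Appendix A.6 proves Theorem 2.

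### 3.2 Bounds Valid on Every Graph

**Proposition 1 (Cumulative sensitivity).** *Let $\Delta$ denote the difference of two runs with equal weights, and put $\nu^2=\sigma/(1-\tau\sigma\|K\|^2)$. Then*

$$\sum_{t=1}^T\big\|\Delta U^t-\tfrac12\Delta Z\big\|^2\le\Big(\frac T4+\frac{\alpha}{2\tau}\Big)\|\Delta Z\|^2\quad\text{if }\Delta M=0,\tag{4}$$

$$\sum_{t=1}^T\|\Delta U^t\|^2\le\frac{\alpha\nu^2}{2}(T+2)^2\|\Delta M\|^2\quad\text{if }\Delta Z=0.\tag{5}$$

*Both bounds hold for any convex edge penalty with exact responses.*

Keeping the last term gives $L_{\rm anc}=O(\sqrt T)$ and $L_{\rm cyc}=O(T)$. Jensen's inequality gives $L^{\rm av}_{\rm cyc}=O(\sqrt T)$ and

$$1\le L^{\rm av}_{\rm anc}(T)\le\frac12+\sqrt{\frac14+\frac{\alpha}{2\tau T}}\le1+\frac{\alpha}{2\tau T}.\tag{6}$$

The lower bound comes from translating all nodes equally. Theorem 1 shows that a single update can carry a fixed fraction of the entire bound in Eq. 4 or Eq. 5.

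### 3.3 How Cycles Store a Perturbation

Let $N$ be the signed indicator of a cycle of length $k$, placed in one channel. Take $Z=0$ and $M=-hN$. Until an edge is clipped, $Y^t=t\sigma hN$ and $U^t=0$. This is the cancellation regime of Anonymous (2026, Appendix A.6).

Give one cycle edge $e$ weight 1 and all other edges weight 2. For $T\ge2$ and $1/T<\sigma h<1/(T-1)$, the only clipping occurs on $e$ at update $T$. With $e$ oriented along the cycle,

$$U^T=\chi\tau(T\sigma h-1)K^\top\mathbf 1_e,\qquad\text{so}\qquad L_{\rm cyc}(T)\ge\chi\tau\sigma\sqrt{2/k}\;T.\tag{7}$$

An anchor perturbation cannot drive a circulation directly, but with two channels it can change the rate at which a circulation decays. An edge clipped mainly along the first channel also rescales its second channel. Moving the anchor by $1/T$ changes this factor by order $1/T$, which compounds to a constant factor over $T$ updates. The second-channel circulation can reach size $T^{-1/2}$ before its square dominates the first-channel residual. The stored perturbation is therefore of order $\sqrt T$ times the input perturbation, and clipping a third edge releases it. Appendices A.4–A.6 make this description precise.

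## 4 DISCUSSION AND CONCLUSION

We determined how unrolling depth affects the sensitivity of a target-centered TV layer. Greater depth brings the output closer to a nonexpansive map while its worst-case slope can diverge. The rate depends on whether the graph has a cycle, whether the features have a second channel, and which target component is perturbed. One running sum of the node iterates restores the anchor bound up to the explicit term in Eq. 6. Appendix B discusses related work, and Appendix C states the limitations.

## REFERENCES

Anonymous. Learned edge targets for graph-coupled neural layers. Submission to ICLR 2027, 2026.

L. Bogensperger, A. Chambolle, and T. Pock. Convergence of a piggyback-style method for the differentiation of solutions of standard saddle-point problems. *SIAM Journal on Mathematics of Data Science*, 4(3), 2022.

J. Bolte, E. Pauwels, and S. Vaiter. Automatic differentiation of nonsmooth iterative algorithms. In *Advances in Neural Information Processing Systems*, 2022.

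A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *Journal of Mathematical Imaging and Vision*, 40(1), 2011.

P. L. Combettes and J.-C. Pesquet. Lipschitz certificates for layered network structures driven by averaged activation operators. *SIAM Journal on Mathematics of Data Science*, 2(2), 2020.

J. C. Gilbert. Automatic differentiation and iterative processes. *Optimization Methods and Software*, 1(1), 1992.

B. He and X. Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective. *SIAM Journal on Imaging Sciences*, 5(1), 2012.

H. T. V. Le, A. Repetti, and N. Pustelnik. Unfolded proximal neural networks for robust image Gaussian denoising. *IEEE Transactions on Image Processing*, 33, 2024.

R. Meshulam. On products of contractions. *Discrete Mathematics*, 154, 1996.

D. Scieur, G. Gidel, Q. Bertrand, and F. Pedregosa. The curse of unrolling: Rate of differentiating through optimization. In *Advances in Neural Information Processing Systems*, 2022.

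A. Vladimirov, L. Elsner, and W.-J. Beyn. Stability and paracontractivity of discrete linear inclusions. *Linear Algebra and its Applications*, 312, 2000.

## A THEORETICAL ANALYSIS

We first prove the upper bounds and then construct the extremal trajectories. Positive constants $c,C$ and implied constants are independent of $T$.

### A.1 The One-Step Inequality

Write $z^t=(U^{t-1},Y^t)$, so $z^0=(Z,0)$. One step sends $z=(U,Y)$ to $z'=(U',Y')$, where

$$U'=\chi(U-\tau K^\top Y)+(1-\chi)Z,\qquad Y'=J\big(Y+\sigma[K(2U'-U)-M]\big)\tag{8}$$

and $J=\Pi_W$. We allow any firmly nonexpansive $J$, which covers exact responses for convex penalties. For linear $J$, let $A_J$ be the linear part of the step. States are always measured in the Euclidean norm

$$\|z\|^2=\tau^{-1}\|U\|^2-2\langle KU,Y\rangle+\sigma^{-1}\|Y\|^2.$$

Completing the square shows that this form is positive definite and that $\|Y\|\le\nu\|z\|$.

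**Lemma 1.** *Two steps with the same $J$ satisfy*

$$\langle\Delta z-\Delta z',\Delta z'\rangle\ge\alpha^{-1}\langle\Delta U',\Delta U'-\Delta Z\rangle+\langle\Delta M,\Delta Y'\rangle.\tag{9}$$

*With equal data, the step is firmly nonexpansive. If also $\Delta Y\in\operatorname{Im}K$, then $\|\Delta z'\|\le\varrho\|\Delta z\|$, where $\varrho<1$ is independent of $J$.*

*Proof.* The node update and firm nonexpansiveness of $J$ give

$$\tau^{-1}(\Delta U-\Delta U')-K^\top(\Delta Y-\Delta Y')=\alpha^{-1}(\Delta U'-\Delta Z)+K^\top\Delta Y',$$

$$\langle\sigma^{-1}(\Delta Y-\Delta Y')-K(\Delta U-\Delta U'),\Delta Y'\rangle\ge\langle\Delta M-K\Delta U',\Delta Y'\rangle.$$

Pairing the first line with $\Delta U'$ and adding proves Eq. 9. With equal data, it reads

$$\|\Delta z\|^2-\|\Delta z'\|^2\ge\|\Delta z-\Delta z'\|^2+2\alpha^{-1}\|\Delta U'\|^2.$$

The right side controls $\Delta U'$, $\Delta U$, and hence $\tau K^\top\Delta Y=\Delta U-\Delta U'/\chi$. Since $K^\top$ is injective on $\operatorname{Im}K$, it is at least $c\|\Delta z\|^2$ when $\Delta Y\in\operatorname{Im}K$. □

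In particular, every fixed vector of $A_J$ has $U=0$ and $K^\top Y=0$. The unclipped map $A_I$ fixes all such states. It preserves and strictly contracts the subspace $\{Y\in\operatorname{Im}K\}$.

### A.2 Cumulative Sensitivity and Forests

*Proof of Proposition 1.* Twice the left side of Eq. 9 is at most $\|\Delta z\|^2-\|\Delta z'\|^2$. For $\Delta M=0$, sum over the steps producing $U^0,\dots,U^T$. Using $\Delta U^0=\Delta Z$ gives

$$\|\Delta z^{T+1}\|^2+\frac2\alpha\sum_{t=1}^T\big\|\Delta U^t-\tfrac12\Delta Z\big\|^2\le\Big(\frac1\tau+\frac T{2\alpha}\Big)\|\Delta Z\|^2.\tag{10}$$

For $\Delta Z=0$, Eq. 9 and Cauchy-Schwarz give $\|\Delta z'\|\le\|\Delta z\|+\nu\|\Delta M\|$. Thus

$$\|\Delta z^t\|\le\nu t\|\Delta M\|.\tag{11}$$

The same summation bounds $2\alpha^{-1}\sum_{t\le T}\|\Delta U^t\|^2$ by $2\nu^2\|\Delta M\|^2\sum_{t\le T+1}t$, proving Eq. 5. □

These arguments allow $J$ to vary with $t$. On a forest, $\operatorname{Im}K$ contains every edge field. The step is then a uniform strict contraction and is uniformly Lipschitz in $(Z,M)$. A geometric sum gives $L_{\rm anc}=O(1)$.

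### A.3 Bounded Sensitivity with One Channel

The next lemma is a form of a known bounded-variation property (Vladimirov et al., 2000). We include a proof.

**Lemma 2.** *For a finite family of firmly nonexpansive linear maps on a Euclidean space, there is $C$ such that every sequence $x_{t+1}=A_tx_t$ formed from the family satisfies*

$$\sum_{t<k}\|x_{t+1}-x_t\|\le C\big(\|x_0\|^2-\|x_k\|^2\big)^{1/2}.$$

*Proof.* We induct on the size of the family. Let $C'$ work for all proper subfamilies. A nonexpansive linear map has the same fixed vectors as its adjoint, so we may restrict to the orthogonal complement of the common fixed space. There, $\max_A\|x-Ax\|\ge\epsilon\|x\|$ for some $\epsilon>0$.

Split the sequence into blocks, ending each block as soon as it has used every map. Consider a block starting at $x$, with length $\Lambda$ (the sum of its step norms) and squared-norm loss $D^2$. All its steps except the last use a proper subfamily, so $\Lambda\le(C'+1)D$. In a complete block, $\|I-A\|\le1$ gives $\|x-Ax\|\le\Lambda$ for every $A$. Hence $D\ge\epsilon\|x\|/(C'+1)$.

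Each complete block therefore reduces the norm by a fixed factor, and the total length is $O(\|x_0\|)$. If there is a complete block, the first one bounds $\|x_0\|$ by a multiple of $(\|x_0\|^2-\|x_k\|^2)^{1/2}$. Otherwise the induction hypothesis applies directly. □

Let $d=1$. Along a segment of inputs, the trajectory is piecewise affine. At all but finitely many points, its derivative obeys

$$\dot z^{t+1}=A_{J_t}\dot z^t+f_{J_t},\qquad\dot z^0=(\dot Z,0).$$

Here $J_t$ is diagonal with entries in $\{0,1\}$, and $f_J$ is linear in $(\dot Z,\dot M)$. These finitely many maps do not depend on $W$. It suffices to bound the derivative and integrate along the segment.

**Anchor perturbations.** Let $\dot M=0$. With $J$ held constant, Eq. 10 bounds the derivative by $O(\sqrt t)$. A component of $f_J$ in $\ker(I-A_J^*)$ would produce linear growth. Therefore $f_J=(I-A_J)p_J$ with $\|p_J\|\le C\|\dot Z\|$. For a unit state $\varphi_k$, put $\varphi_t=A_{J_t}^*\varphi_{t+1}$. Then

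$$\langle\varphi_k,\dot z^k\rangle=\langle\varphi_0,\dot z^0\rangle+\sum_{t<k}\langle\varphi_{t+1}-\varphi_t,p_{J_t}\rangle.$$

The adjoints are firmly nonexpansive, since this property is equivalent to $\|2A-I\|\le1$. Lemma 2 bounds the right side by $C\|\dot Z\|$. Thus $L_{\rm anc}=O(1)$.

**Averaged target perturbations.** Let $\dot Z=0$. The node part vanishes on $\ker(I-A_J)$, so $\|U\|\le C\|z-A_Jz\|$ for every $z=(U,Y)$ and every $J$. The derivative is a sum of $T+1$ homogeneous trajectories, one started by each $f_{J_t}$. By Lemma 2, the node norms along each trajectory sum to $O(\|\dot M\|)$. Hence $\sum_{t\le T}\|\dot U^t\|=O(T\|\dot M\|)$ and $L^{\rm av}_{\rm cyc}=O(1)$.

### A.4 Two-Channel Dynamics on a Cycle

It suffices to prove the remaining lower bounds on a cycle with $d=2$. Additional channels can be set to zero. In a larger graph, zero weights off a chosen cycle isolate its recurrence. The output is continuous in $W$, so a lower bound witnessed by two inputs persists for small positive weights.

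Index the nodes by $\mathbb Z_n$, and let edge $j$ be $(j,j+1)$. The *auxiliary layer* has weight 1 on edges $\pm1$ and clips no other edge. Sufficiently large finite weights realize it on the inputs below. Write the channels as $U^t=[u^t\ v^t]$ and $Y^t=[y^t\ q^t]$, and take

$$Z=[Z_1\ \ \alpha K^\top a],\qquad M=-[h\mathbf 1\ \ T^{-3/2}\mathbf 1].\tag{12}$$

The edge vector $a$ has zero sum and $a_{\pm1}=\pm\theta T^{-1/2}$. Projection divides row $j$ by a factor $1+\lambda_j^t\ge1$, with $\lambda_j^t=0$ unless $j=\pm1$.

**First channel.** The state $p^t=(u^{t-1},y^t)$ follows the scalar step that clips edges $j=\pm1$ at the thresholds $\kappa_j^t=(1-(q_j^t)^2)^{1/2}$. For prescribed $y_{\pm1}$, consider

$$u=Z_1-\alpha K^\top y,\qquad(Ku)_j+h=0\quad(j\ne\pm1).\tag{13}$$

The other edges form a forest, so the solution $p^\star(y_1,y_{-1})$ is unique and affine. Let $g$ be the mean of $Z_1$ on $\{0,1\}$ minus its mean on the other nodes, and put $\gamma=\alpha n/(n-2)$. Averaging Eq. 13 on these two paths gives the residuals

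$$x_{\pm1}:=(Ku)_{\pm1}+h=\frac{nh}2\pm\Big(g-\frac\gamma2(y_1-y_{-1})\Big).\tag{14}$$

Suppose $p_t^\star$ is such a solution with $|y_j|=\kappa_j^t$ and $x_jy_j>0$ for $j=\pm1$. It is then fixed by the scalar step at time $t$. Comparing the amounts clipped from $p^{t-1}$ and from $p_t^\star$ gives

$$\lambda_j^t\kappa_j^t=\sigma|x_j|+O(\|p^{t-1}-p_t^\star\|).\tag{15}$$

**Second channel.** The state $r^t=(v^{t-1},q^t-a)$ satisfies

$$r^t=A_Ir^{t-1}+(0,F^t),\qquad F_j^t=\sigma T^{-3/2}-\lambda_j^tq_j^t.\tag{16}$$

Let $m_t$ be the mean of $q^t$. Put $\phi_t=\sqrt T\,m_t$ and $\hat r^t=r^t-(0,m_t\mathbf 1)$.

**Lemma 3 (Slow circulation).** *Let $t_0/T\to s_0<1$ and $\phi_{t_0}\to\Phi_0$. Assume $\hat r^{t_0}=O(T^{-3/2})$ and, for $t_0\le t\le T+1$ and $j=\pm1$,*

$$q_j^t=O(T^{-1/2}),\qquad\lambda_j^tq_j^t=O(T^{-3/2}).$$

*(a) In this range, $q^t=a+m_t\mathbf 1+O(T^{-3/2})$ and the increments of $\kappa^t$ are $O(T^{-2})$.*

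*(b) Suppose also that $\lambda_j^t=\sigma R_j(\phi_t)/T+O(T^{-2})$ for $t\ge t_0+\sqrt T$, with fixed polynomials $R_j$. Then $\phi_t=\Phi(t/T)+o(1)$, where*

$$\Phi'=\sigma\Big[1-\frac1n\sum_{j=\pm1}R_j(\Phi)(\Phi+j\theta)\Big],\qquad\Phi(s_0)=\Phi_0.\tag{17}$$

*For $t\ge t_0+2\sqrt T$, we have $T^{3/2}(q_0^t-q_0^{t-1})=\Phi'(t/T)+o(1)$.*

*Proof.* The increment of $m_t$ is the mean of $F^t$. The state $\hat r^t$ follows a strict contraction forced by the zero-sum part of $F^t$. Since $F^t=O(T^{-3/2})$, both $\hat r^t$ and the increments of $q^t$ are $O(T^{-3/2})$. Multiplying by $q^t_{\pm1}=O(T^{-1/2})$ proves (a).

Under the additional hypothesis,

$$\lambda_j^tq_j^t=\sigma T^{-3/2}R_j(\phi_t)(\phi_t+j\theta)+O(T^{-5/2}).$$

Thus the bounded sequence $\phi_t$ follows an Euler scheme for Eq. 17 with step $1/T$ and local error $O(T^{-2})$. The first $\sqrt T$ steps move it by $o(1)$, so Grönwall's inequality gives convergence. The same display gives $F^t-F^{t-1}=O(T^{-5/2})$. Applying the contraction to consecutive differences gives $\hat r^t-\hat r^{t-1}=O(T^{-5/2})$ after a further $\sqrt T$ steps. This proves the last claim. □

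All estimates below are uniform in the parameters $\zeta$ and $\omega$ over their stated ranges.

### A.5 The Square-Root Lower Bounds in Theorem 1

In Eq. 12, take $a=0$, $\theta=h=0$, and $Z_1=(\gamma+\zeta/T)\mathbf 1_{\{0,1\}}$ with $\zeta\in[1,2]$. The recurrence preserves the symmetries

$$u_{1-i}=u_i,\qquad v_{1-i}=-v_i,\qquad y_{-j}=-y_j,\qquad q_{-j}=q_j.$$

Hence $y_0^t=0$, the vector $y^t$ lies in $\operatorname{Im}K$, and the two thresholds have a common value $\kappa^t$. Set $p_t^\star=p^\star(\kappa^t,-\kappa^t)$, which is symmetric by uniqueness. Its residuals $x_{\pm1}=\pm(\zeta/T+\gamma(1-\kappa^t))$ have the required signs. Lemma 1 gives

$$\|p^t-p_t^\star\|\le\varrho\|p^{t-1}-p_{t-1}^\star\|+C|\kappa^t-\kappa^{t-1}|.\tag{18}$$

The second channel follows Eq. 8 with the linear map $J=\operatorname{diag}(1+\lambda^t)^{-1}$. Comparing it with the zero trajectory in Eq. 11 gives $q^t=O(tT^{-3/2})$, so $1-\kappa^t=O(1/T)$. Equations 15 and 18 now give $\lambda^t=O(\varrho^t+1/T)$, and Lemma 3(a) applies with $t_0=0$.

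Returning to Eq. 18 yields $p^t=p_t^\star+O(T^{-2})$ for $t\ge\sqrt T-1$. By Eq. 15, Lemma 3(b) applies with $R_{\pm1}(\Phi)=\zeta+\gamma\Phi^2/2$:

$$\Phi'=\sigma\big[1-(2\zeta+\gamma\Phi^2)\Phi/n\big],\qquad\Phi(0)=0.\tag{19}$$

The solution increases toward an equilibrium without reaching it, so $\Phi'>0$. Scalar comparison shows that $\Phi(1)$ strictly decreases with $\zeta$.

**Anchor sensitivity.** Put $Q(\zeta)=q_0^T$. Lemma 3 shows that $q_0^t$ is positive and strictly increasing on $[T/2,T]$, and that $|q_0^t|<q_0^T$ for earlier $t$. Since $y_0^t=0$, we obtain $\|Y_0^t\|<Q(\zeta)$ for all $t<T$.

The function $Q$ is Lipschitz and $Q(1)-Q(2)\ge cT^{-1/2}$. Hence $Q'(\zeta_0)\le-cT^{-1/2}$ at some $\zeta_0\in(1,2)$. Define a second layer by giving edge 0 the weight $Q(\zeta_0)$. At $\zeta_0$ it agrees with the auxiliary layer. For $\zeta$ slightly below $\zeta_0$, it first clips edge 0 at update $T$. The two outputs then differ in norm by

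$$\sqrt2\,\chi\tau\,\big(Q(\zeta)-Q(\zeta_0)\big)\ge cT^{-1/2}|\zeta-\zeta_0|.$$

The anchor has moved by $\sqrt2|\zeta-\zeta_0|/T$. At least one of the two layers therefore has Lipschitz constant $\Omega(\sqrt T)$.

**Averaged cycle sensitivity.** Fix $\zeta=1$ and compare the auxiliary run with the run at $M=0$, whose threshold is always 1. Contraction bounds the difference of their first-channel states by $O(1/T)$ at every update. At $p^\star(\kappa,-\kappa)$, node 0 has value $(Z_1)_0-\alpha\kappa$. For $t\ge\sqrt T$, the two runs therefore differ at this node by $\alpha(1-\kappa^t)+O(T^{-2})$. Their averages differ there by

$$\frac{\alpha}{2T}\Big(\int_0^1\Phi(s)^2\,ds+o(1)\Big).$$

The targets differ by a cycle field of norm $\sqrt n\,T^{-3/2}$. Thus $L^{\rm av}_{\rm cyc}=\Omega(\sqrt T)$, completing the proof of Theorem 1. □

### A.6 Proof of the Unit-Weight Bound

*Proof of Theorem 2.* The upper bound is Eq. 4. For the lower bound, we choose constants in this order: a small $\beta>0$, a number $s_0\in(1/2,1)$ close to 1, and a small $\theta\in(0,1)$. Put

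$$H=\frac{1-\beta}{\sigma s_0},\qquad\ell=1-\frac{\beta n}{n-2},\qquad\omega_0=\sqrt{1-\ell^2}.$$

In Eq. 12, take $h=H/T$ and $Z_1=\alpha K^\top b$, where

$$b_{\pm1}=\beta\pm\frac{\zeta}{\gamma T},\qquad b_j=-\frac{2\beta}{n-2}\quad(j\ne\pm1).$$

Set $a_0=\omega$, $a_2=-\omega$, and $a_{\pm1}=\pm\theta T^{-1/2}$, with all other entries zero. These four edges are distinct because $n\ge4$. The parameters range over $\zeta\in[0,\theta]$ and $\omega=\omega_0+O(T^{-1/2})$, and $g=\zeta/T$. We first analyze the auxiliary layer.

**Unclipped phase.** Before any clipping, contraction of $A_I$ gives, for large $T$,

$$z^t=\big(0,\ [\,b+t\sigma h\mathbf 1\ \ \ a+t\sigma T^{-3/2}\mathbf 1\,]\big)+O(\varrho^t\sqrt\beta).\tag{20}$$

For small $\beta$, all dual rows have norm below $0.9$ while $t\le s_0T/2$. Afterward the error is exponentially small. Thus Eq. 20 holds through $t_0=\lfloor s_0T\rfloor-k_0$ for a sufficiently large constant $k_0$.

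The recurrence for $(p,r)$ does not involve $\omega$, because edges 0 and 2 are never clipped. By Eq. 20 and nonexpansiveness, changing $\omega$ changes $(p^t,r^t)$ by only $O(\varrho^{t_0})$ for $t\ge t_0$.

**Clipped phase.** The increments $\|z^t-z^{t-1}\|$ are nonincreasing. From $t_0$ onward they are at most $C/T$, with $C$ independent of $s_0$ and $\theta$. Choose $s_0$ so that $y_{\pm1}^t\ge1/2$ on $[t_0,T+1]$. Summing the first-channel dual update around the cycle gives

$$\sum_{j=\pm1}\lambda_j^ty_j^t=n\sigma h-\sum_j(y_j^t-y_j^{t-1})=O(1/T).$$

Hence $\lambda^t=O(1/T)$. Equation 16 and Grönwall's inequality give $\|r^t\|\le CT^{-1/2}$, with $C$ independent of $\theta$. Lemma 3(a) applies. For $p_t^\star=p^\star(\kappa_1^t,\kappa_{-1}^t)$, Eq. 14 becomes

$$x_{\pm1}=R_{\pm1}(\phi_t)/T+O(T^{-2}),\qquad R_{\pm1}(\Phi)=nH/2\pm(\zeta+\gamma\theta\Phi).$$

For small $\theta$, both residuals exceed $c/T$, so $p_t^\star$ is a fixed point.

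The state $p^{t_0}$ satisfies Eq. 13 and the prescribed values of $y_{\pm1}$ up to $O(1/T)$. The fixed point moves by $O(T^{-2})$ per update. Nonexpansiveness therefore gives $\|p^{t-1}-p_t^\star\|\le C/T$ throughout.

Within distance $c/T$ of $p_t^\star$, both edges are clipped and the step is affine. Its linear part has no nonzero fixed vector, since a circulation vanishing on edge 1 is zero. Being firmly nonexpansive, it has norm below 1. A fixed fraction of the segment from $p_t^\star$ to $p^{t-1}$ lies in this neighborhood, and the step is nonexpansive on the rest. Thus Eq. 18 holds with a possibly larger contraction factor. Consequently, $p^t=p_t^\star+O(T^{-2})$ for $t\ge t_0+\sqrt T-1$.

Equation 15 and Lemma 3(b) now give

$$\Phi'=\sigma\Big[1-H\Phi-\frac{2\theta}n(\zeta+\gamma\theta\Phi)\Big],\qquad\Phi(s_0)=\sigma s_0.\tag{21}$$

Since $1-H\sigma s_0=\beta$, small $\theta$ ensures $\Phi'>0$. Again $\Phi(1)$ strictly decreases with $\zeta$. For $j\ne\pm1$, we also have $y_j^t=\ell+O(1/T)$, with increments $O(T^{-2})$ after $t_0+\sqrt T$.

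**Release at update $T$.** Using the run with $\omega=\omega_0$, define

$$\omega^\star(\zeta)=\sqrt{1-(y_0^T)^2}-(q_0^T-\omega_0)=\omega_0-\big(\Phi(1)+o(1)\big)T^{-1/2}.$$

At $\omega=\omega^\star(\zeta)$, the row $Y_0^T$ has norm 1 up to an exponentially small error. For $t\ge t_0$,

$$\|Y_0^t\|^2=1+2\omega_0\big(\Phi(t/T)-\Phi(1)+o(1)\big)T^{-1/2}.$$

The increments of this quantity exceed $cT^{-3/2}$ after $t_0+2\sqrt T$. Together with Eq. 20, this gives $\|Y_0^t\|\le1-cT^{-3/2}$ for every $t<T$. Every other edge $j\notin\{0,\pm1\}$ stays below $1-cT^{-1/2}$ through update $T$. For edge 2, the positive circulation reduces the magnitude of the offset $-\omega$.

Divide $[0,\theta]$ into $T^2$ equal intervals. Some adjacent points $\zeta'<\zeta$ satisfy

$$\omega^\star(\zeta)-\omega^\star(\zeta')\ge cT^{-5/2}.$$

At equal $\omega$, their anchors differ by $O(T^{-3})$. By Eq. 10, their trajectories differ by $O(T^{-5/2})$, which is smaller than the margins above.

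Put $\omega_1=\omega^\star(\zeta)$ and $\omega_2=\omega_1-T^{-1/2}$. At $(\zeta,\omega_2)$ and $(\zeta',\omega_2)$, the unit-weight layer agrees with the auxiliary layer. At $(\zeta,\omega_1)$, their outputs agree up to an exponentially small error. At $(\zeta',\omega_1)$, the unit-weight layer first clips edge 0 at update $T$, changing the output by at least $cT^{-5/2}$.

The auxiliary output is independent of $\omega$ up to an exponentially small error. For at least one $i\in\{1,2\}$, the unit-weight outputs at $(\zeta,\omega_i)$ and $(\zeta',\omega_i)$ must therefore differ by $\Omega(T^{-5/2})$. These inputs have the same target and bounded anchors at distance $O(T^{-3})$. □

## B RELATED WORK

**Target geometry.** Anonymous (2026) introduces the layer and its translation identity. That paper observes that a cycle perturbation accumulates linearly in the unclipped dual field, and that heterogeneous responses can pass it to the nodes. Equation 7 combines these observations. To our knowledge, the square-root lower bounds and the classification by feature width are new.

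**Unrolled derivatives.** Gilbert (1992) and Bolte et al. (2022) establish convergence of derivatives under contraction assumptions. The latter also exhibit divergent derivatives for an inertial method. Bogensperger et al. (2022) treat primal-dual iterations with strongly convex primal and dual terms, whereas the TV dual term is an indicator. Scieur et al. (2022) analyze transient Jacobian growth for quadratic objectives. The growth studied here is unbounded in depth and occurs for a firmly nonexpansive step. Combettes and Pesquet (2020) give Lipschitz upper bounds for layered networks, and Le et al. (2024) assess the robustness of unfolded proximal denoisers. Our bounds include matching lower bounds in the depth.

**Proof techniques.** Equation 9 is the standard proximal-point inequality for this iteration (He and Yuan, 2012), applied to two inputs. Iterate averaging appears in the convergence analysis of Chambolle and Pock (2011). Our scalar argument uses the bounded variation of products of paracontractions (Vladimirov et al., 2000). Its anchor conclusion is analogous to the theorem of Meshulam (1996) that successive projections onto finitely many affine subspaces remain bounded.

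## C LIMITATIONS

**Worst-case inputs.** The constants in Theorem 1 may depend on the graph, and the extremal inputs depend on $T$. The results do not estimate typical gradients of a trained model at depth twelve. The square-root constructions on general graphs use depth-dependent weights. Theorem 2 removes this dependence for anchor sensitivity on cycles of length at least four. We do not classify every fixed weight vector, or decide whether anchor sensitivity diverges when the target is exactly zero.

**Learned potentials.** Proposition 1, Eq. 6, and the forest bound cover learned convex potentials with exact responses. The remaining statements concern TV. Finite projected Newton responses need not be firmly nonexpansive and are outside this analysis.
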